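\documentclass[reqno]{amsart}
\usepackage{amssymb,enumerate}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Att}{\mathcal{A}}
\newcommand{\Bas}{\mathcal{B}_\tau}
\newcommand{\St}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[A Newton Method without Fractal Basin Boundaries]{An Adaptive Newton Method without Fractal Basin Boundaries for Analytic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
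Experiments of Amrein and Wihler suggest that a predicted step size can remove the fractal basin boundaries of Newton's method while keeping its quadratic convergence. We prove this for a new explicit step size that depends only on the current iterate. The result covers every real analytic system on $\R^n$, restricted to any ball. It also covers proper analytic equations in separable Hilbert spaces whose derivatives are Hilbert--Schmidt perturbations of the identity and satisfy suitable bounds. An example is $\Delta u+u^3=0$ in up to three dimensions, on any ball of $H^1_0$. No nondegeneracy is required at singular points. For every fixed tolerance $\tau\le1/100$, the basin of each regular zero is homeomorphic to the whole space, and its boundary is covered by countably many Lipschitz hypersurfaces. Outside a set of this kind, the basins converge pointwise to those of the continuous Newton method as $\tau\to0$. For every complex polynomial system whose Jacobian determinant is not identically zero, the starting points from which the residual fails to tend to zero also form such a set.
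\end{abstract}

\keywords{Damped Newton method, Newton flow, step size prediction, basins of attraction, rectifiability, semilinear boundary value problems.}
\subjclass[2020]{49M15, 58C15, 65H20, 37N30, 28A75}

\maketitle

\section{Introduction}

Consider a separable real Hilbert space $X$ and a nonlinear operator $F:X\to X$. The zeros of $F$ in an open set $\Omega\subset X$ are commonly sought by the damped Newton iteration
\begin{equation}\label{damped}
x_{k+1}=x_k-t_kF'(x_k)^{-1}F(x_k),\qquad 0<t_k\le1 .
\end{equation}
This is Euler's scheme for the continuous Newton method
\begin{equation}\label{flow}
\dot x=-F'(x)^{-1}F(x).
\end{equation}
The flow \eqref{flow} has a simple global structure, since it moves the residual $F(x)$ along a straight line towards the origin. The iteration with $t_k=1$ converges quadratically near a regular zero, but it may have attracting cycles and fractal basin boundaries. We ask whether one rule for $t_k$ can combine the advantages of both.

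Epureanu and Greenside~\cite{EG} asked whether damping changes the fractal structure. For $z^3-1$ they measured a boundary dimension of about $1.29$ under Armijo's rule, against $1.42$ without damping. Schneebeli and Wihler~\cite{SW} obtained nearly smooth pictures by applying a step size control to \eqref{flow}. Amrein and Wihler~\cite{AW} then proposed a pure prediction,
\begin{equation}\label{AWrule}
t_k=\min\Bigl\{1,\ \sqrt{2\tau}\,\norm{F'(x_k)^{-1}F(x_k)}^{-1/2}\Bigr\},
\end{equation}
and observed the same effect for boundary value problems; see also~\cite{Am}. Their conclusions about basin boundaries are empirical. Their convergence theorem assumes that $F'(x_k)^{-1}$ stays bounded, as is usual in the analysis of damping~\cite{BR,De,PT}, and so excludes orbits that approach singular points.

Rigorous global results mostly concern convergence from almost every point. Hirsch and Smale~\cite{HS} obtained this by following Newton paths. McMullen~\cite{Mc} showed that no complex rational iteration is generally convergent for polynomials of a given degree at least four. Shub and Smale~\cite{SS} showed that such iterations exist, also for systems, once conjugation is allowed. For basin geometry, Truong~\cite{Tr} observed regular basins for a Newton-type optimization method. The closest theorem known to us is due to Kalantari~\cite[Theorem~7.3]{Ka}. For a polynomial in one complex variable whose nonroot critical points are simple, the basin boundaries of his robust Newton map lie in countably many Lipschitz curves. That map converges linearly at simple roots.

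The present paper gives a purely predictive, quadratically convergent rule for which such a statement holds in every dimension, including infinite dimension. We assume analyticity, a Hilbert--Schmidt condition with derivative bounds, and properness. Every analytic system on $\R^n$ meets these conditions on every ball, and so do the boundary value problems of~\cite{AW}. The tolerance is kept fixed, and the singularities of $F$ may be arbitrarily degenerate. We also determine the topology of the basins and their limit as the tolerance tends to zero. Our rule differs from \eqref{AWrule}, about which we make no claim.

The main obstacle is that, in several variables, the singular set contains cusps and points of higher corank, where no hyperbolicity is available for a stable manifold argument. We show instead that an orbit which stalls at the singular set eventually follows a single exact Newton path. The passage from the orbit to its path is bi-Lipschitz, in a suitable sense, on each of countably many pieces. This transfers the regularity of the continuous problem to the discrete one.

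\section{An Adaptive Newton Scheme}

\subsection{The Setting}

We write $\norm{\cdot}$ for vector and operator norms and $\norm{\cdot}_2$ for the Hilbert--Schmidt norm. We put $\norm{F''(x)}_2=\sup_{\norm\xi\le1}\norm{F''(x)[\xi,\cdot]}_2$, and define $\norm{F'''(x)}_2$ analogously. A function $b:X\to\R$ serves both to describe the domain, $\Omega=\{b>0\}$, and to bound the nonlinearity. Our assumptions are as follows.
\begin{enumerate}[(A)]
\item $F$ and $b$ are real analytic, and $x\mapsto F'(x)-I$ is real analytic with values in the Hilbert--Schmidt operators.
\item On $\Omega$ we have $b\le1$, $\norm{b'}\le1$ and $b\norm{F''}_2\le1$, and $\norm{b''}+b^2\norm{F'''}_2$ is bounded.
\item Every sequence in $\Omega$ whose image under $F$ converges has a subsequence that converges in $X$.
\end{enumerate}
Conditions (A) and (B) are in force throughout. For polynomials we may replace (C) by the following.
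\begin{enumerate}
\item[(C$'$)] $X=\C^n\cong\R^{2n}$, $F$ is a complex polynomial map with $\det F'\not\equiv0$, and $b(x)=c_0(1+\norm x^2)^{-\deg F}$, with $c_0>0$ so small that (B) holds.
\end{enumerate}

Let $\Reg$ be the open set of all $x\in\Omega$ at which $A(x)=F'(x)^{-1}$ exists. A \emph{regular zero} is a zero $\zeta\in\Reg$ of $F$. Its attractor $\Att(\zeta)$ consists of the points whose trajectories under \eqref{flow} stay in $\Reg$ and converge to $\zeta$.

A \emph{Lipschitz hypersurface} is a graph $\{u+\phi(u)\nu:u\perp\nu\}$, where $\nu$ is a unit vector and $\phi$ is Lipschitz. We call a set \emph{thin} if countably many Lipschitz hypersurfaces cover it; cf.~\cite{Za}.

\subsection{Predicting the Step Size}

On $\Reg$ define
\[
m=\bigl(2+2\norm{A-I}_2^2\bigr)^{1/2},\qquad q=\frac{b}{m^2}.
\]
Then $\norm A\le m\le q^{-1/2}$ and $q\le\frac12$. The number $q(x)$ measures how far the residual can move before the linearization at $x$ becomes inaccurate.

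\begin{algorithm}\label{alg}
Choose $0<\tau\le1/100$, $\eps>0$ and $x_0\in\Reg$. For $k=0,1,2,\dots$:
\begin{enumerate}[i)]
\item Evaluate, at $x_k$, the functions
\begin{equation}\label{rule}
\ell=\frac{\tau q^3}{q^2+\eps^2},\qquad t=\frac{\ell}{\ell+\norm F}.
\end{equation}
\item Put $x_{k+1}=T(x_k)$, where $T(x)=x-t(x)A(x)F(x)$.
\end{enumerate}
\end{algorithm}

The basin $\Bas(\zeta)$ is the set of all $x_0\in\Reg$ with $x_k\to\zeta$.

\begin{remark}
Where $q\ge\eps$ we have $\tau q/2\le\ell\le\tau q$. There \eqref{rule} is a damping of the classical type in~\cite{BR,De,PT}. Since $\eps$ is arbitrary, the new cubic behavior may be confined to arbitrarily small values of $q$.

The exponent has the following heuristic motivation. Two orbits that start at distance $\delta$ and approach the singular set drift apart along their paths by about $\delta/q$. The discretization error per unit length has a Lipschitz constant of order $\ell/q^2$. The product is $O(\delta)$ when $\ell=O(q^3)$.
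\end{remark}

\subsection{Global Results}

\begin{theorem}\label{main}
Assume {\rm(A)--(C)}, and let $0<\tau\le1/100$ and $\eps>0$.
\begin{enumerate}[\rm(a)]
\item $T$ is a homeomorphism of $\Reg$. Every orbit converges, either quadratically to a regular zero or to a point of $\partial\Reg$.
\item The basin $\Bas(\zeta)$ of each regular zero $\zeta$ is open and homeomorphic to $X$.
\item The boundary of $\Bas(\zeta)$ in $X$ is thin.
\item Let $x_0\in\Att(\zeta)$, and let $q\ge c>0$ along its trajectory. If $100\,\tau\norm{F(x_0)}\le c$, then $x_0\in\Bas(\zeta)$. If also $\eps\le c/2$, the numbers $\theta_k=8\norm{F(x_k)}/(\tau c)$ satisfy $\theta_{k+1}\le\theta_k^2$, and $\theta_k\le\frac12$ for $k\ge40\norm{F(x_0)}/(\tau c)$.
\item There is a thin set $\mathcal N$, depending only on $F$ and $b$, with this property. For fixed $\eps$, $\zeta$ and $x_0\in\Reg\setminus\mathcal N$, and all sufficiently small $\tau$,
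\[
x_0\in\Bas(\zeta)\iff x_0\in\Att(\zeta).
\]
\end{enumerate}
\end{theorem}

For real equations, an open set of orbits may end on $\partial\Reg$ without reaching a zero, just as for the flow. For complex polynomial systems this cannot happen.

\begin{theorem}\label{complex}
Assume {\rm(C$'$)}, and let $0<\tau\le1/100$ and $\eps>0$. The set of all $x_0\in\C^n$ for which $x_0\notin\Reg$ or $F(x_k)\not\to0$ is thin. The basins of the regular zeros are open and homeomorphic to $\C^n$, and their boundaries lie in this thin set. If $\liminf_{\norm x\to\infty}\norm{F(x)}>0$, every orbit that starts outside this set converges to a zero.
\end{theorem}

\begin{remark}
A thin subset of $\R^n$ has $\sigma$-finite $(n-1)$-dimensional Hausdorff measure. If there are at least two regular zeros, each basin boundary separates $\R^n$, so its Hausdorff dimension is exactly $n-1$. In any dimension, thin sets are null for every nondegenerate Gaussian measure. Indeed, a Lipschitz hypersurface meets each line with direction close to $\nu$ at most once, and the Cameron--Martin directions are dense.
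\end{remark}

\begin{remark}
We do not assert that the covering by hypersurfaces is locally finite, nor any bound on box dimension. The rule \eqref{rule} needs no trial steps, but it is more expensive than \eqref{AWrule}: it uses a bound for $F''$ and a norm of the inverse derivative.
\end{remark}

\section{Analysis of the Discrete Dynamics}

We assume (A), (B), and one of (C) and (C$'$). We write $w=F(x)$, and a subscript $k$ denotes evaluation at $x_k$. An orbit \emph{stalls} if $w_k\not\to0$. The set of starting points of stalling orbits is denoted by $\St$.

\subsection{The Residual as a Coordinate}

Following the idea of path lifting in~\cite{HS,Sm}, we use $w$ as a local coordinate on $\Reg$. Derivatives with respect to $w$ are denoted by $\partial$, so that $\partial f=f'A$.

From $\partial A[\xi]=-AF''[A\xi,\cdot]A$ and (B) we get
\[
\norm{\partial A}_2\le m/q,\qquad \norm{\partial(m^2)}\le3m^2/q,\qquad \norm{\partial b}\le m\le b/q .
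\]
Differentiating again gives $\norm{\partial^2A}_2\le Cm/q^2$, then $\norm{\partial^2(m^2)}\le Cm^2/q^2$, and $\norm{\partial^2b}\le Cb/q^2$. Therefore
\begin{equation}\label{dq}
\norm{\partial q}\le4,\qquad \norm{\partial^2q}\le C/q .
\end{equation}
For $w\ne0$ we also have
\begin{equation}\label{dt}
\partial t[\xi]=t(1-t)\Bigl(\kappa\,\frac{\partial q[\xi]}q-\frac{\ip w\xi}{\norm w^2}\Bigr),
\qquad \kappa=3-\frac{2q^2}{q^2+\eps^2}\in[1,3].
\end{equation}

Let $\rho(x,x')$ be the infimum of the lengths of the images under $F$ of paths in $\Reg$ from $x$ to $x'$. By \eqref{dq},
\begin{equation}\label{lip}
|q(x)-q(x')|\le4\rho(x,x').
\end{equation}

\begin{lemma}\label{chart}
Let $x\in\Reg$. Then $F$ maps $\{x':\rho(x,x')<q(x)/8\}$ diffeomorphically onto the ball $B(F(x),q(x)/8)$. On the former set,
\[
\rho(x,x')=\norm{F(x')-F(x)},\qquad \norm{x'-x}\le\sqrt{2/q(x)}\,\rho(x,x').
\]
\end{lemma}

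We denote the inverse of this diffeomorphism by $G_x$ and call it the chart at $x$.

\begin{proof}
For $\norm\xi<q(x)/8$ solve $\dot z=A(z)\xi$ with $z(0)=x$, so that $F(z(s))=F(x)+s\xi$. For $s\le1$, \eqref{lip} gives $q(z)\ge q(x)/2$. Hence $b(z)\ge q(x)/2$ and $\norm{A(z)}\le\sqrt{2/q(x)}$. The solution thus has a limit in $\Reg$ at the end of any existence interval within $[0,1]$, so it exists up to $s=1$. Now $G_x(F(x)+\xi)=z(1)$ defines a smooth right inverse of $F$. By uniqueness of lifts, any path from $x$ whose image has length less than $q(x)/8$ stays in the range of $G_x$. The assertions follow.
\end{proof}

Define the local error $E$ and the relative step length $\vartheta$ by
\begin{equation}\label{theta}
F(T(x))=(1-t)w+E,\qquad
\vartheta=\frac{t\norm w}q=\frac{(1-t)\ell}q\le(1-t)\,\tau\min\Bigl\{1,\frac{q^2}{\eps^2}\Bigr\}.
\end{equation}

\begin{lemma}\label{step}
For $x\in\Reg$ the segment from $x$ to $T(x)$ lies in $\Reg$, and
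\begin{gather}
\norm E\le\vartheta t\norm w,\qquad \rho(x,T(x))\le q/50,\qquad |q(T(x))-q|\le0.08\,q,\label{one}\\
\norm{F(T(x))}\le\min\bigl\{(1-t/2)\norm w,\ 2\norm w^2/\ell\bigr\}.\label{descent}
\end{gather}
\end{lemma}

\begin{proof}
The update $p=-tAw$ satisfies $\norm p\le\vartheta b/m\le b/2$. By (B), $b\ge b(x)/2$ on the segment, and so
\begin{equation}\label{near}
\norm{F'(x+sp)A(x)-I}\le2s\vartheta,\qquad 0\le s\le1 .
\end{equation}
Thus the segment lies in $\Reg$, and its image has length at most $2t\norm w\le q/50$. Together with \eqref{lip} and the identity $E=-t\int_0^1(F'(x+sp)A-I)w\,ds$, this gives \eqref{one}. Hence $\norm{F(T(x))}\le(1-t)(1+\tau t)\norm w$. Since $1-t\le\norm w/\ell$, we obtain \eqref{descent}.
\end{proof}

\subsection{The Topology of the Basins}

\begin{proposition}\label{homeo}
$T$ is a homeomorphism of $\Reg$ and a $C^1$ diffeomorphism of $\Reg\setminus F^{-1}(0)$.
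\end{proposition}

\begin{proof}
Let $w\neq0$, and let $P$ be the orthogonal projection onto $\R w$. We have
\[
F'(x)\,\partial T[\xi]=(1-t)\xi-\partial t[\xi]\,w+tF''[A\xi,Aw].
\]
By \eqref{dq} and \eqref{dt}, this operator differs from $(1-t)(I+tP)$ by at most $13\vartheta$. By \eqref{near}, $\partial(F\circ T)$ differs from $(1-t)(I+tP)$ by at most $16\vartheta$. Therefore
\begin{equation}\label{coercive}
\ip{\partial(F\circ T)[\xi]}{\xi}\ge\tfrac12(1-t)\norm\xi^2 .
\end{equation}
In particular, $T$ is a local diffeomorphism away from the zeros, which it fixes.

Fix $z\in\Reg$. Let $D$ be the closed ball of radius $q(z)/16$ about $F(z)$, and put $\widetilde T=F\circ T\circ G_z$ on $D$. For $w,w'\in D$, the norm is at least $\norm{w-w'}/4$ on at least half of the segment between them. Integrating \eqref{coercive} and using $\ell\le1$ yields
\begin{equation}\label{monotone}
\ip{\widetilde T(w)-\widetilde T(w')}{w-w'}\ge\tfrac1{20}\norm{w-w'}^3 .
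\end{equation}
By \eqref{one}, steps from $G_z(D)$ have $\rho$-length at most $q(z)/40$. Hence
\[
\ip{\widetilde T(w)-F(z)}{w-F(z)}>0\qquad\text{on }\partial D.
\]
A continuous monotone map on a closed ball that points strictly outward on the boundary has a zero, by the Browder--Minty theorem~\cite[Ch.~III]{KS}. So some $x\in G_z(D)$ satisfies $F(T(x))=F(z)$. Since $\rho(z,T(x))<q(z)/8$, Lemma~\ref{chart} gives $T(x)=z$.

Conversely, by \eqref{one}, $T(x)=z'$ implies $\rho(x,z')\le q(z')/46$. So all preimages of points $z'$ near $z$ lie in $G_z(D)$. By \eqref{monotone} the preimage is unique and depends continuously on $z'$.
\end{proof}

For a regular zero $\zeta$ define the following sets, which do not depend on $\tau$:
\[
U_\zeta=G_\zeta\bigl(B(0,q(\zeta)/16)\bigr),\qquad
U'_\zeta=\{x\in\Reg:\norm{F(x)}<q(\zeta)/16\}\setminus U_\zeta .
\]
Both are open, since $U'_\zeta$ is singled out by the condition $x\ne G_\zeta(F(x))$.

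\begin{lemma}\label{basin}
Orbits in $U_\zeta$ converge quadratically to $\zeta$, and $U'_\zeta\cap\Bas(\zeta)=\emptyset$. The basin is open and homeomorphic to $X$. Moreover,
\begin{equation}\label{bdry}
\partial\Bas(\zeta)\subset\partial\Reg\cup(\St\setminus\operatorname{int}\St).
\end{equation}
\end{lemma}

\begin{proof}
The step bounds in the last proof show that $T(U_\zeta)$ and $T^{-1}(U_\zeta)$ lie in the range of $G_\zeta$. As $\norm F$ does not increase along orbits, $U_\zeta$ and $U'_\zeta$ are both forward invariant. On $U_\zeta$ the function $\ell$ has a positive lower bound, so \eqref{descent} gives quadratic convergence.

By Proposition~\ref{homeo}, $\Bas(\zeta)=\bigcup_kT^{-k}(U_\zeta)$ is an increasing union of open sets homeomorphic to $X$. In finite dimension such a union is homeomorphic to $X$ by Brown's theorem~\cite{Br}. In infinite dimension its homotopy groups vanish, because every compact subset lies in one member of the union. It is therefore contractible~\cite{Pa}, and a contractible open subset of $X$ is homeomorphic to $X$~\cite{He}.

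An orbit with $w_k\to0$ enters $U_\zeta$ or $U'_\zeta$. Its starting point is then interior to the basin or to its complement. This proves \eqref{bdry}.
\end{proof}

\subsection{Orbits Approaching the Singular Set}

Let $x_*\in\partial\Reg$. Then $q(x)\to0$ as $x\to x_*$ in $\Reg$, since $b\to0$ or $\norm A\to\infty$. By (A), $F'(x_*)$ is Fredholm of index zero. So there are bounded operators $L_1:\R^j\to X$ and $L_2:X\to\R^j$ such that $W=(F'+L_1L_2)^{-1}$ exists near $x_*$. There $F'$ is invertible exactly when
\[
h=\det(I-L_2WL_1)
\]
is nonzero, and then $A=W+WL_1(I-L_2WL_1)^{-1}L_2W$. Hence $h(A-I)=-hA(F'-I)$ extends analytically with Hilbert--Schmidt values. Thus, near $x_*$, we have $\Reg=\{b>0,\ h\ne0\}$, and $q$ is a quotient of analytic functions.

\begin{lemma}\label{arc}
Let $y\ne0$ and $z_j\in\Reg$ satisfy $F(z_j)=\lambda_jy$ and $q(z_j)\to0$, where $\lambda_j$ decreases strictly to $\lambda_*\ge0$. Then there is a continuous arc $\gamma:(\lambda_*,\bar\lambda)\to\Reg$ with $F(\gamma(\lambda))=\lambda y$ that contains infinitely many $z_j$, and along which $q$ is nondecreasing with limit $0$ at $\lambda_*$. As $\lambda\downarrow\lambda_*$, the arc converges to a point of $\partial\Reg$; under {\rm(C$'$)} it may instead tend to infinity.
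\end{lemma}

\begin{proof}
Under (C) we may assume that $z_j\to x_*\in\partial\Reg$. Choose a finite-dimensional subspace $X_0\ni y$ with $X_0+\operatorname{ran}F'(x_*)=X$. Near $x_*$, the set $F^{-1}(X_0)$ is a finite-dimensional analytic manifold. Its subset
\[
\{x\in\Reg:F(x)=\lambda y\text{ for some }\lambda>\lambda_*\}
\]
is semianalytic and one-dimensional. The germ of such a set at $x_*$ consists of finitely many half-branches $\{z(s):s>0\text{ small}\}$, with $z$ analytic at $0$ and $z(0)=x_*$; see~\cite[\S\S2,\,6]{BM}. One of them contains infinitely many $z_j$. On it, $\lambda-\lambda_*$ is analytic in $s$ and $q$ is meromorphic in $s$. Both are positive and tend to zero, so both increase strictly for small $s$. Parametrizing by $\lambda$ gives $\gamma$.

Under (C$'$), the set $\{(\lambda,x):x\in\Reg,\ F(x)=\lambda y\}$ is semialgebraic and has finite fibers. Over a small interval $(\lambda_*,\bar\lambda)$ it is a finite union of graphs of continuous semialgebraic maps, along which $q$ and all real coordinates are monotone~\cite[Ch.~2]{BCR}. Take a graph that contains infinitely many $(\lambda_j,z_j)$.
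\end{proof}

Along an orbit with $w_0\ne0$ put $\pi_k=\prod_{j<k}(1-t_j)$ and $y_k=w_k/\pi_k$. Then
\begin{equation}\label{y}
y_{k+1}-y_k=E_k/\pi_{k+1},
\end{equation}
so $y_k$ would be constant if there were no discretization error.

\begin{proposition}\label{shadow}
Suppose that the orbit of $x_0$ does not converge to a regular zero. Then $q_k\to0$, and $\Psi(x_0)=\lim y_k$ exists and is nonzero. There is an arc $\gamma$ as in Lemma~\ref{arc}, with $y=\Psi(x_0)$ and $\lambda_*=\lim\pi_k$, such that $\rho(x_k,\gamma(\pi_k))\le q_k/100$ for large $k$.

If the orbit stalls, then $\sum t_k<\infty$, and for all large $k$
\begin{gather}
q_j\le2q_k\quad\text{for all }j\ge k,\label{P1}\\
\partial q(x)[F(x)]\ge-q(x)\quad\text{if }x=G_{x_k}(\mu w_k)\text{ and }|\mu-1|\norm{w_k}\le q_k/16 .\label{P2}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Step 1: the limiting ray.} We have $q_k\le32\norm{w_k}$ for all $k$. Otherwise $\zeta=G_{x_k}(0)$ would be a regular zero with $x_k\in U_\zeta$. Hence $t_k\le\frac12$ and $t_k\norm{w_k}\ge\ell_k/2$. By \eqref{descent}, $\sum t_k\norm{w_k}\le2\norm{w_0}$. It follows that $q_k\to0$ and $\sum t_kq_k<\infty$.

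By \eqref{theta}, \eqref{one} and \eqref{y},
\[
\norm{y_{k+1}-y_k}\le\tau\min\{1,q_k^2/\eps^2\}\,t_k\norm{y_k}.
\]
So $y_k$ converges to some $y\ne0$. With $Q_k=\max_{j\ge k}q_j$ we obtain
\begin{equation}\label{d}
d_k:=\norm{w_k-\pi_ky}\le C\sum_{j\ge k}t_jq_j^2=o(Q_k).
\end{equation}

\emph{Step 2: the arc.} There are infinitely many indices $K$ with $q_K=Q_K$. For the large ones, \eqref{d} shows that $G_{x_K}(\pi_Ky)$ is defined. Lemma~\ref{arc} gives an arc $\gamma$ through infinitely many of these points.

Choose $k_0$ so that $\pi_j<\bar\lambda$, $d_j\le Q_j/200$ and $\norm y\le2\norm{y_j}$ for $j\ge k_0$. Take an index $K>k_0$ as above whose point lies on $\gamma$. We prove by backward induction that
\begin{equation}\label{back}
Q_j\le2q_j,\qquad \rho(x_j,\gamma(\pi_j))=d_j\le q_j/100\qquad(k_0\le j\le K).
\end{equation}
This holds for $j=K$. Assume it for the indices $i$ with $j<i\le K$. For these, \eqref{lip} and the monotonicity of $q\circ\gamma$ give
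\[
q_i\le\tfrac{25}{24}\,q(\gamma(\pi_i))\le\tfrac{25}{24}\,q(\gamma(\pi_{j+1}))\le\tfrac{26}{24}\,q_{j+1}\le2q_j .
\]
For $i>K$ we have $q_i\le q_K$. Thus $Q_j\le2q_j$ and $d_j\le q_j/100$. Also $(\pi_j-\pi_{j+1})\norm y\le2t_j\norm{w_j}\le q_j/50$. Passing through $x_{j+1}$ and $\gamma(\pi_{j+1})$, we find
\[
\rho(x_j,\gamma(\pi_j))\le q_j/50+q_{j+1}/100+q_j/50<q_j/8 .
\]
By Lemma~\ref{chart} this distance equals $d_j$, which completes the induction. Since $K$ can be arbitrarily large, \eqref{back} holds for all $j\ge k_0$.

\emph{Step 3: stalling orbits.} The orbit stalls exactly when $\lambda_*>0$, that is, when $\sum t_k<\infty$. In that case \eqref{d} and \eqref{back} give $d_k=o(q_k^2)$. Only \eqref{P2} remains to be proved.

Let $J_k$ be the interval of those $\lambda$ with $\norm{\lambda y-w_k}<q_k/8$. The lifts $G_{x_k}(\lambda y)$ and $\gamma(\lambda)$ agree at $\pi_k$, hence on $J_k\cap(\lambda_*,\bar\lambda)$. For large $k$ we have $J_k\subset(\lambda_*,\bar\lambda)$. Indeed, the length of $J_k$ tends to zero, and $J_k$ cannot contain $\lambda_*$ because $q\ge q_k/2$ on the chart.

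Regard $w\mapsto\partial q[w]$ as a function on this chart. It is nonnegative at $\mu\pi_ky$, since $q\circ\gamma$ is nondecreasing. Its Lipschitz constant is $O(1/q_k)$ by \eqref{dq}, and $\norm{\mu w_k-\mu\pi_ky}\le2d_k$. So its value at $\mu w_k$ is at least $-o(q_k)$, uniformly in $\mu$. This proves \eqref{P2}.
\end{proof}

\subsection{Comparing Two Stalling Orbits}

For an integer $N\ge1$ and $\eta>0$, let $\St(N,\eta)$ consist of those $x_0\in\St$ whose orbits satisfy $\sum t_k\le\eta$ and, for every $k\ge0$, the conditions \eqref{P1}, \eqref{P2} and $1/N\le\norm{w_k}\le N$. The next estimate is the central step of the argument.

\begin{proposition}\label{compare}
For each $N$ there is $\eta_N>0$ such that
\[
\norm{\Psi(x'_0)-\Psi(x_0)-\bigl(F(x'_0)-F(x_0)\bigr)}\le\tfrac14\norm{F(x'_0)-F(x_0)}
\]
whenever $x_0,x'_0\in\St(N,\eta_N)$ and $\rho(x_0,x'_0)\le q(x_0)^2$.
\end{proposition}

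\begin{proof}
Constants $C$ may depend on $F,b,\tau,\eps,N$, but not on $\eta$ or on the orbits. We take $\eta$ small in terms of these constants.

\emph{Step 1: local bounds.} Where $1/(2N)\le\norm w\le2N$, we have
\begin{equation}\label{shell}
C^{-1}q^3\le t\le Cq^3,\quad \norm{\partial t}\le Cq^2,\quad \norm E\le Ctq^2,\quad \norm{\partial E}\le Ctq .
\end{equation}
The first three bounds follow from \eqref{rule}, \eqref{dt} and \eqref{one}. For the last, write $E=\int_0^1(1-s)F''(x+sp)[p,p]\,ds$. The update satisfies $\norm p\le Ctm$ and $\norm{\partial p}\le Ctm/q\le Cm$. So (B) gives
\[
\norm{\partial E}\le C\Bigl(\frac{t^2m^3}{b^2}+\frac{t^2m^2}{bq}\Bigr)\le\frac{Ct^2}{q^2}\le Ctq .
\]
Along our two orbits $q\le C\eta^{1/3}$, so \eqref{shell} holds on all their charts.

\emph{Step 2: notation.} Primes refer to the orbit of $x'_0$. Put
\[
a_k=\pi'_k/\pi_k-1,\qquad \Delta_k=y'_k-y_k,\qquad \delta=\rho(x_0,x'_0)=\norm{\Delta_0},
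\]
and assume $\delta>0$. Then
\begin{equation}\label{split}
w'_k=(1+a_k)w_k+\pi'_k\Delta_k .
\end{equation}
Let $K\ge1$ be the first index with $q_K^2<\delta$. By \eqref{one}, $\delta\le2q_k^2$ for $k\le K$. We claim that, for $k\le K$,
\begin{equation}\label{ind}
|a_k|\le\sqrt\eta\,\delta/q_k,\qquad \norm{\Delta_k-\Delta_0}\le\sqrt\eta\,\delta,\qquad \rho(x_k,x'_k)\le q_k/50 .
\end{equation}
For small $\eta$, the first two of these bounds imply
\begin{equation}\label{gap}
\norm{w'_k-w_k}\le|a_k|\norm{w_k}+\norm{\Delta_k}\le\min\{\delta/q_k,\ q_k/50\}.
\end{equation}

\emph{Step 3: induction.} The claim holds for $k=0$. Assume it for all $j\le k$, where $k<K$. Then $x'_j=G_{x_j}(w'_j)$. Move in this chart from $w_j$ to $(1+a_j)w_j$, and then to $w'_j$. By \eqref{shell} and \eqref{split},
\[
|t'_j-t_j-\beta_ja_j|\le Cq_j^2\delta,\qquad
\beta_j=\int_0^1\partial t\bigl((1+sa_j)w_j\bigr)[w_j]\,ds .
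\]
We have $|\beta_j|\le Cq_j^2$. Moreover, \eqref{dt} and \eqref{P2} give $\partial t[w]\ge-4t$ on the segment of integration. This yields the stronger one-sided bound $\beta_j\ge-Ct_j$. Since
\[
a_{j+1}=a_j-\frac{1+a_j}{1-t_j}\,(t'_j-t_j)
\]
and the fraction lies in $[\frac12,2]$, we conclude that
\[
|a_{j+1}|\le(1+Ct_j)|a_j|+Cq_j^2\delta .
\]
As $a_0=0$, the discrete Gronwall inequality and \eqref{P1} give
\[
|a_{k+1}|\le C\delta\sum_{j\le k}q_j^2\le C\delta\sum_{j\le k}\frac{t_j}{q_j}\le\frac{C\eta\delta}{q_{k+1}} .
\]
This proves the first bound in \eqref{ind} for $k+1$.

Next, \eqref{y} gives $\Delta_{j+1}-\Delta_j=(E'_j-E_j-a_{j+1}E_j)/\pi'_{j+1}$, where $\pi'_{j+1}\ge1-\eta$. By \eqref{shell} and \eqref{gap},
\[
\norm{\Delta_{j+1}-\Delta_j}\le Ct_jq_j\,\frac\delta{q_j}+Ct_jq_j^2\,\frac\delta{q_{j+1}}\le Ct_j\delta .
\]
Summing over $j\le k$ proves the second bound. Finally,
\[
\rho(x_{k+1},x'_{k+1})\le(2q_k+q'_k)/50<q_{k+1}/8 .
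\]
So Lemma~\ref{chart} and \eqref{gap} give the third bound.

\emph{Step 4: the tails.} By \eqref{ind} and \eqref{lip}, $q'_K\le2q_K$. We apply \eqref{y}, \eqref{P1} and \eqref{shell} to each orbit separately, and obtain
\[
\norm{\Psi(x_0)-y_K}+\norm{\Psi(x'_0)-y'_K}\le C\eta q_K^2\le C\eta\delta .
\]
Hence $\norm{\Psi(x'_0)-\Psi(x_0)-\Delta_0}\le(\sqrt\eta+C\eta)\delta\le\delta/4$ for small $\eta$.
\end{proof}

We use a standard criterion for thinness. Suppose that each point of a set $Z$ has a neighborhood in which all chords $\xi$ of $Z$ satisfy $|\ip\xi\nu|\le c\norm\xi$, for some unit vector $\nu$ and some $c<1$. Then $Z$ lies locally in a Lipschitz graph over $\nu^\perp$, so it is thin by separability. Lipschitz hypersurfaces have this chord property, and local $C^1$ diffeomorphisms preserve it. Hence local $C^1$ diffeomorphisms preserve thinness.

Call a set \emph{$C^1$-thin} if countably many embedded $C^1$ hypersurfaces cover it. A \emph{cone} is a set invariant under multiplication by positive numbers.

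\begin{corollary}\label{transfer}
If $Y\subset X$ is a $C^1$-thin cone, then $\{x\in\St:\Psi(x)\in Y\}$ is thin.
\end{corollary}

\begin{proof}
Every stalling orbit enters some $\St(N,\eta_N)$, by Proposition~\ref{shadow}. Also $\Psi(T(x))=(1-t(x))\Psi(x)$. By Proposition~\ref{homeo}, it is therefore enough to show that
\[
Z=\{x\in\St(N,\eta_N):\Psi(x)\in H\}
\]
is thin for each $C^1$ hypersurface $H$.

Fix $x\in Z$, and let $\nu$ be a unit normal to $H$ at $\Psi(x)$. If $x',x''\in Z$ are close to $x$, then $\Psi(x')$ and $\Psi(x'')$ are close to $\Psi(x)$ by Proposition~\ref{compare}. Thus $|\ip{\Psi(x')-\Psi(x'')}\nu|\le\frac15\norm{\Psi(x')-\Psi(x'')}$. Applying the proposition to $x'$ and $x''$ gives
\[
|\ip{F(x')-F(x'')}\nu|\le\tfrac12\norm{F(x')-F(x'')}.
\]
Since $F$ is a local diffeomorphism at $x$, the criterion applies.
\end{proof}

\subsection{Walls and Traps}

We now show that stalling is stable under perturbation, unless the limiting residual lies in a $C^1$-thin cone.

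\begin{lemma}\label{section}
Let $H$ be a separable Hilbert space, $a\ge0$ an integer, and $g$ a real analytic function on an open subset of $H\times\R^a$. There is a $C^1$-thin set $Y_0\subset H$ with the following property. If $g(u_0,v_0)=0$ and $u_0\notin Y_0$, then some analytic map $\phi$, defined near $u_0$, satisfies $\phi(u_0)=v_0$ and $g(u,\phi(u))\equiv0$.
\end{lemma}

\begin{proof}
For $a=0$ we must cover those zeros near which $g\not\equiv0$. At such a zero, take a nonvanishing partial derivative of lowest order with respect to a fixed orthonormal basis. The zero then lies on one of the countably many hypersurfaces $\{D^\alpha g=0,\ D_iD^\alpha g\ne0\}$.

For $a>0$ we use induction and distinguish two kinds of zeros.

If $g(u_0,\cdot)\not\equiv0$ near $v_0$, the zero lies on a set $\{D_v^\alpha g=0,\ D_{v_i}D_v^\alpha g\ne0\}$. These sets are covered by countably many analytic graphs that express $v_i$ through $u$ and the other components of $v$. Apply the induction hypothesis to the restriction of $g$ to each graph.

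For the remaining zeros, cover the domain by countably many products $B_1\times B_2$ of open balls contained in it. If such a zero lies in $B_1\times B_2$, then $g(u_0,\cdot)\equiv0$ on $B_2$. If $g$ vanishes on the whole product, take $\phi$ constant. Otherwise fix $\bar v\in B_2$ with $g(\cdot,\bar v)\not\equiv0$ on $B_1$. Then $u_0$ lies in the zero set of this function. That set is $C^1$-thin by the case $a=0$, and we add it to $Y_0$.
\end{proof}

The case $a=0$, applied locally to $bh$, shows that $\partial\Reg$ is thin.

Let $x_*\in\partial\Reg$ with $F(x_*)\ne0$. For a unit vector $e$ with $\ip{F(x_*)}e>0$, consider near $x_*$ the map
\[
f=\frac{F}{\ip Fe}-e .
\]
It takes values in $e^\perp$, is Fredholm of index one, and is constant along Newton paths. We call $x_*$ a \emph{wall point} if, for some such $e$, the map $f$ has an analytic right inverse $\sigma$ near $f(x_*)$ that satisfies $\sigma(f(x_*))=x_*$ and takes no values in $\Reg$.

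\begin{lemma}\label{wall}
There is a $C^1$-thin cone $Y$, depending only on $F$ and $b$, such that every $x_*\in\partial\Reg$ with $F(x_*)\notin Y\cup\{0\}$ is a wall point.
\end{lemma}

\begin{proof}
Cover $\partial\Reg\setminus F^{-1}(0)$ by countably many open sets, on each of which $e$ is fixed, $h$ is defined, and $f$ has Lyapunov--Schmidt form. The last condition means that $e^\perp=H_1\oplus H_2$ with $\dim H_2<\infty$, and that
\[
f=u_1+\psi(u_1,v),\qquad \psi(u_1,v)\in H_2,
\]
in analytic coordinates $(u_1,v)\in H_1\times\R^a$. Apply Lemma~\ref{section}, with $H=e^\perp$, to
\[
g(u_1+u_2,v)=\norm{\psi(u_1,v)-u_2}^2+(bh)(u_1,v)^2 .
\]
If $f(x_*)\notin Y_0$, then $\sigma(u_1+u_2)=(u_1,\phi(u_1+u_2))$ is the required right inverse. Let $Y$ be the union of the countably many $C^1$-thin cones $(0,\infty)(e+Y_0)$.
\end{proof}

\begin{lemma}\label{trap}
Fix $\eps$, and let $\gamma$ be an arc as in Lemma~\ref{arc} that ends at a wall point $x_*$. There is an open set $V\subset\Reg$ such that $V\subset\St$ for every $\tau\le1/100$, and such that $V$ contains every connected subset of $\Reg$ which meets $\gamma$ and lies sufficiently close to $x_*$.
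\end{lemma}

\begin{proof}
Since $f\circ\sigma$ is the identity, $f'(x_*)$ is onto, and its kernel is a line. Choose a bounded linear functional $\chi$ that is nonzero on this line. Then
\[
u=f(x)-f(x_*),\qquad v=\chi\bigl(x-\sigma(f(x))\bigr)
\]
are local coordinates centered at $x_*$, and $\{v=0\}$ is disjoint from $\Reg$. Near $x_*$ the arc lies on the axis $u=0$, say on the side $v>0$.

Put $r=\ip Fe$ and $r_*=r(x_*)>0$. Along the arc $r>r_*$. So, for small $v_1>0$, we have $r(0,v)>r_*$ when $0<v\le v_1$. Let $L>0$ be a local Lipschitz constant of $r$ with respect to $u$. On the box $O=\{\norm u<v_1,\ |v|<v_1\}$,
\begin{equation}\label{Lambda}
\Lambda:=r+2L\norm u\ge r(0,v)+L\norm u .
\end{equation}

As $x\to x_*$ in $\Reg$, we have $t\to0$ and $\norm{T(x)-x}\le\sqrt q\to0$. By \eqref{theta} and \eqref{one}, also $\norm E=o(t)$. All of this is uniform in $\tau$. Multiplying $w$ by $1-t$ does not change $u$. Hence one step changes $u$ by $o(t)$ and $r$ by $-tr+o(t)$. After decreasing $v_1$, we therefore have $\Lambda\circ T\le\Lambda$ on $O\cap\Reg$, and $r\ge r_*/2$ on $O$.

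Let $V=\{x\in O\cap\Reg:v>0,\ \Lambda<r_*+\alpha\}$. By \eqref{Lambda}, $V$ shrinks to $x_*$ as $\alpha\downarrow0$. For small $\alpha$ and $x\in V$, the segment from $x$ to $T(x)$ thus lies in $O$. It also lies in $\Reg$, so it does not cross $\{v=0\}$. Hence $T(V)\subset V$, and all orbits in $V$ stall. Finally, $V$ contains all points of $\Reg$ with $v>0$ that are close enough to $x_*$. This gives the last assertion.
\end{proof}

\subsection{Proofs of the Global Results}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) and (b). Apply Proposition~\ref{homeo} and Lemma~\ref{basin}. If an orbit does not converge to a regular zero, Proposition~\ref{shadow} and Lemma~\ref{chart} give $\norm{x_k-\gamma(\pi_k)}\le\sqrt{q_k}\to0$. So the orbit converges to the endpoint $x_*\in\partial\Reg$ of $\gamma$.

(c). Let $Y$ be the cone of Lemma~\ref{wall}, and let $x_0\in\St$ with $\Psi(x_0)\notin Y$. The limit $x_*$ of the orbit satisfies $F(x_*)=\lambda_*\Psi(x_0)$ with $\lambda_*>0$, so it is a wall point. The chart at $x_k$ joins $x_k$ to $\gamma(\pi_k)$ by a path in $\Reg$ whose diameter tends to zero. Hence the orbit enters the open set $V$ of Lemma~\ref{trap}, and $x_0\in\operatorname{int}\St$. By \eqref{bdry},
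\[
\partial\Bas(\zeta)\subset\partial\Reg\cup\{x\in\St:\Psi(x)\in Y\}.
\]
The right-hand side is thin by Corollary~\ref{transfer}.

(d). Here and in (e), the case $w_0=0$ is trivial. Let $z:[\lambda_0,1]\to\Reg$, with $\lambda_0\ge0$, be a continuous path such that
\[
z(1)=x_0,\qquad F(z(\lambda))=\lambda w_0,\qquad q\circ z\ge c\ge100\,\tau\norm{w_0}.
\]
We claim that
\begin{equation}\label{track}
\rho(x_k,z(\pi_k))\le\tau\norm{w_0}\qquad\text{whenever }\pi_k\ge\lambda_0 .
\end{equation}
The numbers $s_k=\norm{w_k-\pi_kw_0}$ satisfy $s_0=0$ and $s_{k+1}\le(1-t_k)s_k+\tau t_k\norm{w_0}$. Thus $s_k\le\tau\norm{w_0}$, and
\begin{equation}\label{mesh}
(\pi_k-\pi_{k+1})\norm{w_0}\le t_k\norm{w_k}+s_k\le\tau(q_k+\norm{w_0}).
\end{equation}
Suppose that \eqref{track} holds for $k$ and that $\pi_{k+1}\ge\lambda_0$. Then $q_k\ge0.96\,c$, and
\[
\rho(x_{k+1},z(\pi_{k+1}))\le0.03\,q_k+0.02\,c<q_{k+1}/8 .
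\]
By Lemma~\ref{chart} this distance equals $s_{k+1}$. This proves \eqref{track}.

For $x_0\in\Att(\zeta)$ we can take $\lambda_0=0$ and $z(0)=\zeta$. Then $q_k\ge c/2$ for all $k$, so $\pi_k\to0$. Since $\tau\norm{w_0}\le q(\zeta)/100$, the orbit enters $U_\zeta$. If $\eps\le c/2$, then $\ell_k\ge\tau c/4$. So \eqref{descent} gives $\theta_{k+1}\le\theta_k^2$. It also shows that each step with $\theta_k>\frac12$ lowers $\norm{w_k}$ by at least $\tau c/40$, which gives the count.

(e). Put $\mathcal N=\Reg\cap F^{-1}(Y)$, which is thin. In view of (d), we need only consider $x_0\notin\Att(\zeta)\cup\mathcal N$. Parametrize its maximal trajectory by $z:(\lambda_*,1]\to\Reg$, with $F(z(\lambda))=\lambda w_0$ and $\lambda_*\ge0$.

Fix $\lambda_0\in(\lambda_*,1]$. For small $\tau$, \eqref{track} bounds $t_k$ from below as long as $\pi_k\ge\lambda_0$, so there is a last such index $k$. By \eqref{track} and \eqref{mesh}, it satisfies $\rho(x_k,z(\lambda_0))=O(\tau)$. It therefore suffices to show that the trajectory enters an open set that is disjoint from $\Bas(\zeta)$ for all $\tau$.

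If $\lambda_*=0$, the trajectory enters $U'_\zeta$, since $U_\zeta\subset\Att(\zeta)$. If $\lambda_*>0$, then $q(z(\lambda))\to0$ as $\lambda\downarrow\lambda_*$, by maximality and Lemma~\ref{chart}. By Lemma~\ref{arc} and uniqueness of lifts, the trajectory ends in an arc $\gamma$ with a limit $x_*\in\partial\Reg$. Since $F(x_*)=\lambda_*w_0\notin Y$, this limit is a wall point. So the trajectory enters the set $V$ of Lemma~\ref{trap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{complex}]
Since $\det F'\not\equiv0$, the values over which $F$ is not proper form a proper algebraic subset of $\C^n$; see~\cite{Je}. Let $\Sigma$ be its union with the Zariski closure of the critical values. Each point outside $\Sigma$ has a closed neighborhood whose preimage is a compact subset of $\Reg$. Along a stalling orbit $q_k\to0$, so the limit $\lambda_*\Psi(x_0)$ of the residuals lies in $\Sigma$.

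The cone $Y=(0,\infty)\Sigma$ is semialgebraic, of real dimension at most $2n-1$. It lies in the zero set of a nonzero real polynomial and is therefore $C^1$-thin. By Corollary~\ref{transfer}, all of $\St$ is thin. So is $\C^n\setminus\Reg=\partial\Reg$. The statements on basins follow from Lemma~\ref{basin}.

Finally, the argument for Theorem~\ref{main}(a) shows that every orbit converges or tends to infinity. The second alternative is impossible if $F(x_k)\to0$ and $\liminf_{\norm x\to\infty}\norm{F(x)}>0$.
\end{proof}

\section{Applications}

We verify the assumptions for the equations studied numerically in~\cite{AW}. To work on a ball $\Omega=B(0,\varrho)$ of arbitrary radius, take
\begin{equation}\label{ball}
b(x)=c_0(\varrho^2-\norm x^2).
\end{equation}
If $\norm{F''}_2$ and $\norm{F'''}_2$ are bounded on the ball, then (B) holds for small $c_0>0$. If $F-I$ maps the ball into a compact set, then (C) holds.

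\subsection{Finite-Dimensional Systems}

\begin{example}
Theorem~\ref{complex} applies to $F(z)=z^3-2z-4$. Each of the three basins is homeomorphic to the plane. The complement of their union is covered by countably many Lipschitz curves. The same is true for the basins of every nonconstant complex polynomial with simple zeros, whatever the multiplicities of its critical points.
\end{example}

\begin{example}
With \eqref{ball}, Theorem~\ref{main} applies to every real analytic $F:\R^n\to\R^n$. This includes the benchmark
\[
F(x,y)=\bigl(\exp(x^2+y^2)-3,\ x+y-\sin(3(x+y))\bigr)
\]
from~\cite{AW,De}. Its singular lines cross, so its singularities are not all folds.
\end{example}

\subsection{Boundary Value Problems}

Let $D\subset\R^d$ be a bounded domain with $d\le3$. Equip $X=H^1_0(D)$ with the Dirichlet norm, and let $S=(-\Delta)^{-1}$ have Green's function $\Gamma$. For $g\in L^2(D)$, the operator $M_g\varphi=S(g\varphi)$ on $X$ satisfies
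\begin{equation}\label{HSbound}
\norm{M_g}_2^2=\iint g(x)g(y)\Gamma(x,y)^2\,dx\,dy\le\norm g_{L^2}^2\,\sup_x\int\Gamma(x,y)^2\,dy .
\end{equation}
For bounded $g$, this holds because $M_g$ is unitarily equivalent to $S^{1/2}gS^{1/2}$ on $L^2(D)$. The general case follows by density. The supremum is finite because $d\le3$. Note also that applying $S$ to an equation does not change its Newton directions.

\begin{example}
The Dirichlet problem for $\Delta u+u^3=0$ corresponds to $F(u)=u-S(u^3)$. Here $F'(u)-I=-M_{3u^2}$. By \eqref{HSbound} and the embedding $H^1_0\subset L^4$, this is a continuous quadratic map into the Hilbert--Schmidt operators. The embedding is compact, so $F-I$ is compact on bounded sets. Thus (A)--(C) hold on every ball. For every nondegenerate solution in the ball, the whole infinite-dimensional basin is homeomorphic to $H^1_0(D)$ and has a thin boundary.
\end{example}

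\begin{example}
For the Bratu problem $u''+e^{u+1}=0$ with $u(0)=u(1)=0$, take $F(u)=u-S(e^{u+1})$. The embedding $H^1_0(0,1)\subset C[0,1]$ is compact. The map $u\mapsto e^{u+1}$ is analytic on $C[0,1]$, and its derivatives are bounded on bounded sets. By \eqref{HSbound}, Theorem~\ref{main} again applies on every ball.
\end{example}

\section{Conclusions}

For analytic equations satisfying (A)--(C), a step size computed from the current iterate alone suffices to eliminate the chaotic behavior of Newton's method. At a fixed tolerance all orbits converge, the basins of the regular zeros are topological balls with thin boundaries, and convergence to these zeros remains quadratic. For complex polynomial systems whose Jacobian determinant is not identically zero, the entire set of stalling points is thin.

The proofs of Proposition~\ref{homeo} and Lemma~\ref{basin} remain valid for $\eps=0$, which is the classical amount of damping. Our proof of thinness needs $\eps>0$. We do not know whether the boundaries are always thin for $\eps=0$.

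\end{document}
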